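\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\wt}{\widetilde}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{sp}}

\begin{document}
\title{The Gaussian Conditioning Identity Holds in Operator Norm for Independent Measurement Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of approximate message passing (AMP) with a Gaussian matrix rests on a conditioning identity: given the iterates, the matrix is a known low-rank term plus a projected independent copy. In exact form this identity characterizes the Gaussian law. We prove that it holds for non-Gaussian matrices with independent entries, up to an error that vanishes in operator norm. For any adaptive algorithm with delocalized query spaces, such a matrix has a vanishing perturbation for which the identity is exact and the iterates have exactly the same law as in the Gaussian model. The nonlinearities need only be measurable. Finite variance suffices for a bounded number of steps. A finite fourth moment suffices for $o(n/\log^5 n)$ steps, and this range is optimal up to the logarithm. We also prove the identity for the iterates of the unperturbed matrix, when either the entries are smooth or the algorithm is Lipschitz. As a consequence, the edges and outliers of Hessians evaluated along AMP can be computed as if the matrix were Gaussian.
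\end{abstract}

\section{Introduction}

Suppose that a signal $x_0\in\R^N$ is to be estimated from\footnote{$A^*$ is the transpose, $\|\cdot\|$ the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\circ$ the entrywise product. $P_Q$ is the orthogonal projection onto the column space of $Q$, and $P_Q^\perp=I-P_Q$. We write $\E[Y;\mathcal E]=\E[Y1_{\mathcal E}]$ and $d=n+N\ge8$. The ratio $\rho=n/N$ stays in a fixed compact subset of $(0,\infty)$, on which the constants $C$ may depend. A \emph{fresh} random variable is independent of all those introduced before it. Probability spaces are extended when needed.}
\[
y=Ax_0+w,\qquad A\in\R^{n\times N}.
\]
Approximate message passing (AMP) \cite{DMM} does this by alternating products with $A$ and $A^*$. For Gaussian $A$ its behavior is predicted by state evolution (SE) \cite{BM}. The proof uses the conditioning technique of Bolthausen \cite{Bol}. Once an algorithm has computed $AQ$ and $A^*M$, one can write
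\begin{equation}\label{eq:cond}
A=P_M^\perp\wt AP_Q^\perp+B,\qquad B=AP_Q+P_MAP_Q^\perp .
\end{equation}
Here $B$ is a function of the history of the algorithm, and $\wt A$ is a copy of $A$ that is independent of this history. The identity gives much more than SE, because it describes what remains random in the matrix. It underlies finite-sample bounds \cite{RV}, the analysis of $n/\mathrm{polylog}\,n$ iterations \cite{LW}, second moment computations conditioned on AMP \cite{DS}, and proofs of local convexity around AMP iterates \cite{Cel}.

For non-Gaussian matrices with independent entries, SE has been proved by moment expansions and comparison arguments. See Bayati \emph{et al.} \cite{BLM}, Chen and Lam \cite{CL}, Wang \emph{et al.} \cite{WZF}, Han \cite{Han} and Lovig \emph{et al.} \cite{LWF}. These results concern statistics of the iterates. They do not describe the matrix given the iterates.

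Nguyen and Kim \cite{NK} proposed to use \eqref{eq:cond} itself for such matrices, and so to obtain SE for controlled functions, on which no smoothness is imposed. Their Proposition~3 is an algebraic projection formula, however, and does not make $\wt A$ independent of the history. Dwivedi and Kim \cite{DK} pointed this out. They showed that the two terms in \eqref{eq:cond} are independent for all rank-one constraints only if the entries are Gaussian, and they proved SE for Lipschitz nonlinearities under a fourth moment condition by another route.

We show that the proposal of \cite{NK} is correct once an error that is small in operator norm is allowed. Our results are as follows.
\begin{itemize}
\item For any adaptive algorithm with delocalized query spaces, $A$ lies within $o(1)$ of a matrix $P_M^\perp\wt AP_Q^\perp+B$ in which $(M,Q,B)$ is the history of a Gaussian run and $\wt A$ is an exact, independent copy of $A$ (Theorem~\ref{thm1}). The algorithm may be discontinuous and non-separable, and may take $o(n/\log^5n)$ steps. The statement fails for a linear number of steps. In Frobenius norm it fails for one step (Proposition~\ref{prop:lower}).
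\item The identity holds for the history of the run on $A$ itself in two settings. If the entries are regular, it holds given the exact history (Theorem~\ref{thm2}). If the algorithm is Lipschitz and nondegenerate, it holds given the iterates rounded to a vanishing precision, also for discrete entries (Theorem~\ref{thm3}a).
\item In the second setting, the spectrum of any polynomial in $A$, $A^*$ and matrices built from the iterates is asymptotically unchanged when the unexplored part of $A$ is replaced by a fresh Gaussian matrix (Theorem~\ref{thm3}b).
\end{itemize}

The proof runs two diffusions with the same noise. One preserves the law of $A$, and the other preserves its law given the history. With the Stein kernel as diffusion coefficient, both drifts are linear up to one explicit matrix, and this matrix is a martingale in the step index. Synchronous couplings of such diffusions appear in Fathi and Mikulincer \cite{FM}. We also use F\"ollmer's drift \cite{Fol,Leh} and an adaptive version of a score formula of Nourdin \emph{et al.} \cite{NPS}. Among related works, Reeves \cite{Ree} couples first-order methods on Gaussian matrices with conditionally Gaussian processes, and Arnese and Hu \cite{AH} compare the posterior mean of non-Gaussian disorder with its Gaussian counterpart in asymmetric Langevin dynamics.

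\section{Preliminaries}

\subsection{Algorithms and Histories}

A \emph{$T$-step algorithm} has a seed $\omega$, with values in a standard Borel space and independent of the matrix. At each step it chooses either a right query $q\in\R^N$ and receives $Aq$, or a left query $m\in\R^n$ and receives $A^*m$. The choice is a Borel function of $\omega$ and the earlier answers. The \emph{history} consists of the seed and the answers. The right and left queries form the columns of $Q$ and $M$. We write $Q_t,M_t$ for those made in the first $t$ steps.

Equip $\R^{n\times N}$ with the Frobenius inner product and define the orthogonal projections
\[
\Pi_t^\perp H=P_{M_t}^\perp HP_{Q_t}^\perp,\qquad \Pi_t=\mathrm{Id}-\Pi_t^\perp,\qquad \Delta_t=\Pi_t-\Pi_{t-1},\qquad \Pi=\Pi_T .
\]
Thus $B=\Pi A$, $\|\Pi^\perp H\|\le\|H\|$ and $\|\Pi H\|\le2\|H\|$. At a right step, let $v_t$ be the unit vector along $P^\perp_{Q_{t-1}}q$. At a left step, let $u_t$ be the unit vector along $P^\perp_{M_{t-1}}m$. Whenever this does not define $u_t$ or $v_t$, set it to zero. Then
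\begin{equation}\label{eq:Delta}
\Delta_tH=P^\perp_{M_{t-1}}Hv_tv_t^*\quad\text{(right step)},\qquad
\Delta_tH=u_tu_t^*HP^\perp_{Q_{t-1}}\quad\text{(left step)}.
\end{equation}
The projection $\Delta_t$ is determined before the $t$th answer. The history up to step $t$ carries the same information as $(\omega,\Delta_1A,\dots,\Delta_tA)$.

Let $\Pi^{\rm R}$ and $\Pi^{\rm L}$ be the sums of $\Delta_t$ over the right and the left steps. We have
\begin{equation}\label{eq:tri}
\|\Pi^{\rm R}H\|,\ \|\Pi^{\rm L}H\|\le(1+\lceil\log_2T\rceil)\|H\|.
\end{equation}
This is the classical bound on triangular truncation \cite{KP}. Indeed, $\Pi^{\rm R}H=HP_Q-\sum_{s<t}u_su_s^*Hv_tv_t^*$. Group the pairs $s<t$ by the dyadic level at which $s$ and $t$ are first separated. Each level contributes $\sum_kP_kHP_k'$ for two families of mutually orthogonal projections, and such a sum has norm at most $\|H\|$.

\subsection{Frequently Used Gaussian Results}

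A standard Gaussian matrix has i.i.d.\ $\cN(0,1)$ entries.

\begin{lemma}[Gaussian conditioning \cite{Bol,BM}]\label{lem:gauss}
Run an algorithm on a standard Gaussian matrix $Z$. Given the history up to step $t$, the matrix $\Pi_t^\perp Z$ has law $\cN(0,\Pi_t^\perp)$. Consequently, with $Z'$ a fresh copy of $Z$:

i) $\Delta_tZ$ has law $\cN(0,\Delta_t)$ given the earlier history;

ii) $\Pi^\perp Z+\Pi Z'$ is standard Gaussian and independent of the history;

iii) $\Pi Z+\Pi^\perp Z'$ is standard Gaussian, is independent of the seed, and produces the same history as $Z$.
\end{lemma}

\begin{lemma}[Matrix martingales \cite{Tro}]\label{lem:mart}
Let $Y=\sum_kg_kH_k$ be a finite sum, where the $n\times N$ matrices $H_k$ are predictable and $g_k\sim\cN(0,1)$ is independent of the past. Put $V=\max\{\|\sum_kH_kH_k^*\|,\|\sum_kH_k^*H_k\|\}$. Then $\E\exp(s\|Y\|-s^2V/2)\le d$ for all $s>0$. Consequently:

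i) $\E\|Y\|\le(2\log d\;\E V)^{1/2}$;

ii) if $V\le v$ surely, then $(\E\|Y\|^p)^{1/p}\le C(v\log d)^{1/2}$ for $1\le p\le\log d$.
\end{lemma}

The lemma applies to any martingale with conditionally Gaussian increments, by expanding each increment into scalar Gaussians. By $L^2$ approximation, part i) also applies to $\int H_s\circ d\Xi_s$, where $\Xi$ is a matrix of independent Brownian motions and $H$ is bounded and adapted. In that case $V$ is the largest row or column sum of the matrix $\int H_s\circ H_s\,ds$. The other standard results we need are stated in Appendix~\ref{app:known}.

\section{Main Results}

The motivating algorithm is the general AMP recursion of \cite{BM},
\begin{equation}\label{eq:amp}
q^t=f_t(h^t,x_0),\quad b^t=Aq^t-\lambda_tm^{t-1},\quad m^t=g_t(b^t,w),\quad h^{t+1}=A^*m^t-\xi_tq^t .
\end{equation}
Its seed is $(q^0,x_0,w)$, and $m^{-1}=0$. The coefficients $\rho\lambda_t$ and $\xi_t$ are the empirical means of the derivatives of $f_t$ and $g_t$ in their first argument.

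\subsection{Definitions and Assumptions}

\subsubsection{Measurement Matrix}
We write $A\in\cI$ if $A=X/\sqrt n$, where the $X_{ij}$ are independent with mean $0$ and variance $1$. Their laws may depend on $i,j,n$. Set
\[
\theta_k(K)=\max_{i,j}\E\big[|X_{ij}|^k;\,|X_{ij}|>K\big]^{1/k}.
\]
A sequence of ensembles belongs to $\cI_k$ if $\sup_n\theta_k(K)\to0$ as $K\to\infty$. For a fixed entry law this means a finite $k$th moment.

\subsubsection{Leverage}
Fix a set $I_0$ of rows and a set $J_0$ of columns such that all entries outside $I_0\times J_0$ are Gaussian. One may always take all rows and all columns. The \emph{leverage} of a run is
\[
\lev=\max\Big\{\frac Td,\ \max_{i\in I_0}(P_M)_{ii},\ \max_{j\in J_0}(P_Q)_{jj}\Big\}.
\]
For a single query $q$ and all columns, $\lev=\|q\|_\infty^2/\|q\|^2$. This is the quantity that must vanish in the Lindeberg--Feller theorem.

\subsubsection{Regular Matrix}
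The \emph{Stein kernel} of a centered law with a smooth positive density $p$ is
\[
\tau(x)=\frac1{p(x)}\int_x^\infty y\,p(y)\,dy .
\]
It is positive, it satisfies $(\tau p)'=-xp$, and its mean is the variance of the law. For $\kappa\ge1$ and $0<\delta<1$, we call $X$ \emph{$(\kappa,\delta)$-regular} if $X=S+\delta Z$ with $S$ and $Z$ as follows. The matrix $Z$ is standard Gaussian and independent of $S$. The entries of $S$ are independent and centered, have variance $1-\delta^2$, and are Gaussian outside $I_0\times J_0$. Their Stein kernels satisfy $\tau_{ij}\le\kappa$ and $|\tau'_{ij}|\le\kappa$. We write $\tau(S)=(\tau_{ij}(S_{ij}))$.

For example, if each entry is a centered variable bounded by $b$ plus an independent $\cN(0,\epsilon^2)$, then $X$ is regular with parameters depending only on $b$ and $\epsilon$ (Appendix~\ref{app:smooth}).

\subsubsection{Lipschitz Algorithm}
This notion is used only in Theorem~\ref{thm3}. Consider a sequence of algorithms with fixed $T$, a fixed order of left and right steps, and an output $z\in\R^k$, $k=O(n)$, which is a function of the history.

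The sequence is \emph{Lipschitz} if for every $r$ there is an $L$ such that the following holds with probability tending to one over the seed. On the set where the earlier answers have norm at most $r\sqrt n$, each query and the output are $L$-Lipschitz functions of these answers and have norm at most $L\sqrt n$.

The sequence is \emph{nondegenerate} if, for a matrix with i.i.d.\ $\cN(0,1/n)$ entries, $\lev\cdot\log^5n\to0$ in probability and $Q^*Q,\,M^*M\succeq cnI$ with probability tending to one, for some $c>0$.

The recursion \eqref{eq:amp}, with all its iterates as output, is Lipschitz when $f_t,g_t$ and their first-argument derivatives are Lipschitz and the seed has i.i.d.\ coordinates with all moments finite. It is nondegenerate when the limiting Gram matrices of the $q^t$ and of the $m^t$ are nonsingular. Indeed, Gaussian SE \cite{BM} gives $\|q^t\|_4^4,\|m^t\|_4^4=O(n)$, so that $\lev=O(n^{-1/2})$.

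\subsection{Approximation Lemmas}

The first proposition reduces $\cI$ to regular matrices and isolates the large entries.

\begin{proposition}\label{prop:smooth}
Let $X/\sqrt n\in\cI$, $K\ge20$ and $\theta_2(K)\le1/4$. Then $X$ can be coupled with a $(CK^9,1/K)$-regular matrix $X^\circ$ and a matrix $W$ independent of $X^\circ$ so that
\[
\E\|X-X^\circ-W\|\le C\sqrt d\,\big(\theta_2(K)+1/K\big)+CK\sqrt{\log d}.
\]
The entries of $W$ are independent and centered, with $\|W_{ij}\|_{L^k}\le2\theta_k(K)$ for $k=2,4$. Each entry of $X^\circ$ is either Gaussian or the sum of a variable bounded by $4K$ and an independent $\cN(0,2/K^2)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

For an algorithm run on a regular matrix $X=S+\delta Z$, define
\begin{equation}\label{eq:R}
\Lambda_t=\delta^{-1}\Pi_tZ,\qquad F_{ij}=\tau_{ij}(S_{ij})-(1-\delta^2),\qquad R=F\circ\Lambda_T .
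\end{equation}
The matrix $R$ vanishes for Gaussian entries. It will control both the unexplored part of $X$ and the non-Gaussianity of the answers.

\begin{proposition}\label{prop:R}
Suppose that $\lev\le\ell$ surely. Then, for $1\le p\le\log d$,
\[
(\E\|R\|^p)^{1/p}\le C\frac\kappa\delta\sqrt{\ell d\log d},\qquad
\E\max_{(i,j)\in I_0\times J_0}|\Lambda_{T,ij}|\le\frac C\delta\sqrt{\ell\log d}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:R}.\end{proof}

\subsection{Conditioning for General Algorithms}

\begin{theorem}\label{thm1}
Fix an ensemble in $\cI$ and any $T$-step algorithm. Let $T/d\le\ell\le\log^{-5}d$, and let $K\ge20$ satisfy $\theta_2(K)\le1/4$. One can construct the seed $\omega$, two matrices $A,\wt A$ from the ensemble, and a matrix $G$ with i.i.d.\ $\cN(0,1/n)$ entries such that $\omega,G,\wt A$ are independent, $A$ is independent of $\omega$, and the following holds. Let $M,Q,B$ and $\lev$ come from the run on $G$, and define $E$ by
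\begin{equation}\label{eq:main}
A=P_M^\perp\wt AP_Q^\perp+B+E .
\end{equation}

a) The run on $A-E$ has exactly the same history as the run on $G$.

b) The error satisfies
\[
\E\big[\|E\|;\ \lev\le\ell\big]\le C\Big(\min\{\theta_4(K),\sqrt T\,\theta_2(K)\}+\frac1K+K^{10}(\ell\log^5d)^{1/4}\Big).
\]

c) Suppose that $\lev\cdot\log^5n\to0$ in probability. Then $\ell$ and $K$ can be chosen so that $\|E\|\to0$ in probability, for every sequence in $\cI_4$. If $T$ is bounded, the same holds for every sequence in $\cI_2$.
\end{theorem}

\begin{remark}
The only hypothesis on the algorithm is the leverage bound, and it is checked in the Gaussian model. Under this hypothesis, every statement about the Gaussian iterates holds verbatim for a matrix within $o(1)$ of $A$. This includes statements involving controlled or merely measurable functions.
\end{remark}

\begin{remark}\label{rem:dither}
The leverage bound is automatic for bounded queries with noisy answers. Suppose that all queries have entries bounded by $L$, and that an independent $\cN(0,\sigma^2I)$ is added to each answer. Border $X$ with $T$ Gaussian rows and $T$ Gaussian columns, and let $I_0\times J_0$ be the original block. A noisy answer to $q$ at step $t$ is part of the exact answer of the bordered matrix to $(q/\sqrt n,\sigma e_t)$, and likewise on the left. The Gram matrices of the new queries are at least $\sigma^2I$, so $\lev\le\max\{1,L^2/\sigma^2\}T/n$. For fixed $L,\sigma$ and ensembles in $\cI_4$, part c) therefore applies to the bordered matrix whenever $T=o(n/\log^5n)$.
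\end{remark}

The next proposition shows that $T$ cannot be linear in $n$, and that the operator norm cannot be replaced by the Frobenius norm.

\begin{proposition}\label{prop:lower}
Let the $X_{ij}$ be uniform signs. Let the queries be the indicator vectors of a partition of the columns into $T$ equal blocks, so that $\lev=\ell:=T/N$. Assume $\ell\le2^{-8}$. In any representation \eqref{eq:main} with $\wt A$ independent of $G$, we have $\|E\|\ge\ell^{1/4}/2$ and $\|E\|_F\ge1/4$ with probability tending to one.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
For the exact history of $A$ itself, further assumptions are necessary. Take sign entries. If the coordinates of $q$ lie in $[1,2]$ and are linearly independent over $\mathbb Q$, then $Aq$ determines $A$. Also, the bounded function $1\{b^2\in\mathbb Q\}$ equals $1$ at every coordinate of $A\mathbf 1$ and has Gaussian mean $0$. So SE for all controlled test functions, as stated in \cite{NK}, fails. The next two theorems avoid this obstruction in two different ways.
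\end{remark}

\begin{theorem}\label{thm2}
Let $\sqrt nA$ be $(\kappa,\delta)$-regular, and run any $T$-step algorithm on $A$. Let $T/d\le\ell\le\log^{-5}d$ and $\varepsilon=(\kappa/\delta)(\ell\log^5d)^{1/4}$.

a) There is a copy $\wt A$ of $A$, independent of the history, with
\[
\E\big[\|A-P_M^\perp\wt AP_Q^\perp-B\|;\ \lev\le\ell\big]\le C\varepsilon .
\]

b) Let $\phi_1,\dots,\phi_n:\R\to\R$ be $1$-Lipschitz functions that may depend on the seed, and let $\zeta\sim\cN(0,1)$. Then
\[
\E\bigg[\sup_{q\in\mathrm{span}\,Q,\ \|q\|\le\sqrt n}\Big|\frac1n\sum_{i=1}^n\Big(\phi_i\big(((\Pi^{\rm R}A)q)_i\big)-\E_\zeta\,\phi_i\big(\|q\|\zeta/\sqrt n\big)\Big)\Big|;\ \lev\le\ell\bigg]\le C\varepsilon .
\]
The analogous bound holds for $(\Pi^{\rm L}A)^*m$ with $m\in\mathrm{span}\,M$.
\end{theorem}

\begin{remark}
For a query $q$, the vector $(\Pi^{\rm R}A)q=Aq-(\Pi^{\rm L}A)q$ is the answer minus a computable combination of the earlier left queries. This combination plays the role of the Onsager term. Part b) is thus one step of SE for the algorithm corrected in this way, simultaneously over as many as $o(n/\log^5n)$ iterations.
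\end{remark}

Write $\breve A=\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$. Let $\spec$ denote the spectrum and $d_H$ the Hausdorff distance.

\begin{theorem}\label{thm3}
Run a nondegenerate Lipschitz algorithm on a sequence $A$ in $\cI_4$, and let $M,Q,B,z$ come from this run.

a) Let $s$ be fresh and uniform on $[0,1]$, and put $\hat z=\eta_n\lfloor z/\eta_n+s\rfloor$ entrywise. For some $\eta_n\to0$ there is a copy $\wt A$ of $A$, independent of $(\omega,s,\hat z)$, such that
\[
\|A-P_M^\perp\wt AP_Q^\perp-B\|\to0\quad\text{in probability}.
\]

b) Let $D_j=D_j(\omega,z)$, $j\le j_0$, be symmetric $d\times d$ matrices with $\|D_j\|\le L$ and $\|D_j(\omega,z)-D_j(\omega,z')\|\le L\|z-z'\|_\infty$, where $j_0,L$ are fixed. Let $A_G=P_M^\perp G'P_Q^\perp+B$, where $G'$ is fresh with i.i.d.\ $\cN(0,1/n)$ entries. For every self-adjoint noncommutative polynomial $\mathsf p$,
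\[
d_H\big(\spec\mathsf p(\breve A,D_1,\dots,D_{j_0}),\ \spec\mathsf p(\breve A_G,D_1,\dots,D_{j_0})\big)\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{remark}
Part b) covers Hessians $A^*\diag(\phi(b^t,w))A+\diag(\psi(h^t,x_0))$ with bounded Lipschitz $\phi,\psi$. Their weights depend on $A$, and this dependence can create outliers. Convergence in Hausdorff distance locates these outliers as well as the edges of the bulk.
\end{remark}

Theorems~\ref{thm2} and \ref{thm3} are proved in Appendices~\ref{app:thm2} and \ref{app:thm3}.

\section{Proof of Theorem 1}

In Steps 1--3, $X=S+\delta Z$ is $(\kappa,\delta)$-regular, and an algorithm with $\lev\le\ell$ surely is run on $X$. Its seed consists of $\omega$ and of fresh matrices $\beta_1,\dots,\beta_T$ whose entries are independent standard Brownian bridges on $[0,1]$. We require that the $t$th query does not use $\beta_t,\dots,\beta_T$. Put
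\[
Y_t=\Delta_tX,\qquad \cF_t=\sigma(\omega,\beta_1,\dots,\beta_T,Y_1,\dots,Y_t),\qquad \varepsilon=\frac\kappa\delta(\ell\log^5d)^{1/4}.
\]
If $S$ is added to the seed, the procedure becomes an algorithm run on $Z$, to which Lemma~\ref{lem:gauss} applies.

\subsection{Step 1: The Law of $S$ Given the History}

Given $S$ and $\cF_{t-1}$, the answer $Y_t$ has law $\cN(\Delta_tS,\delta^2\Delta_t)$. Let $p_{ij}$ be the density of $S_{ij}$. By Bayes' formula, the density of $S$ given $\cF_t$ is
\[
\pi_t(s)\propto\exp\Big(-\frac{\|\Pi_t(X-s)\|_F^2}{2\delta^2}\Big)\prod_{i,j}p_{ij}(s_{ij}).
\]
The function $\Lambda_t(s)=\delta^{-2}\Pi_t(X-s)$ is determined by $\cF_t$, and $\Lambda_t(S)=\Lambda_t$. Since $(\tau_{ij}p_{ij})'=-xp_{ij}$,
\begin{equation}\label{eq:div}
\partial_{ij}\big(\tau_{ij}(s_{ij})\pi_t(s)\big)=\big(-s+\tau(s)\circ\Lambda_t(s)\big)_{ij}\,\pi_t(s).
\end{equation}
The left side integrates to zero. Moreover, $\E[\Lambda_T\mid S,\cF_t]=\Lambda_t$ by Lemma~\ref{lem:gauss}. Hence
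\begin{equation}\label{eq:stein}
\E[S-(1-\delta^2)\Lambda_t\mid\cF_t]=\E[F\circ\Lambda_t\mid\cF_t]=\E[R\mid\cF_t].
\end{equation}

\subsection{Step 2: The Independent Copy}

We construct a copy $\wt X$ of $X$, independent of $\cF_T$, such that
\begin{equation}\label{eq:step2}
\E\|\Pi^\perp(X-\wt X)\|\le C\varepsilon\sqrt d .
\end{equation}

a) \emph{Two diffusions.} Let $S_0=S$, let $\wt S_0$ be a fresh copy of $S$, and let $\Xi$ be a fresh matrix of independent Brownian motions. With the history held fixed, solve
\begin{align*}
dS_r&=\big(-S_r+\tau(S_r)\circ\Lambda_T(S_r)\big)\,dr+\sqrt{2\tau(S_r)}\circ d\Xi_r,\\
d\wt S_r&=-\wt S_r\,dr+\sqrt{2\tau(\wt S_r)}\circ d\Xi_r,
\end{align*}
with entrywise square roots. The coefficients are smooth and grow at most linearly, so both equations have unique global strong solutions.

By \eqref{eq:div}, the generator of the first is $f\mapsto\pi_T^{-1}\sum_{i,j}\partial_{ij}(\tau_{ij}\pi_T\partial_{ij}f)$. It is symmetric with respect to $\pi_T$ and the process does not explode, so $\pi_T$ is invariant. Thus, for each $r$, the matrix $S_r$ has the same joint law with the history as $S$. In the same way $\wt S_r$ has the law of $S$. Being a function of $(\wt S_0,\Xi)$, it is independent of $\cF_T$.

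Set $D_r=S_r-\wt S_r$ and $H_r=\sqrt{2\tau(S_r)}-\sqrt{2\tau(\wt S_r)}$. Write
\[
\tau(S_r)\circ\Lambda_T(S_r)=(1-\delta^2)\Lambda_T(S_r)+R_r .
\]
By stationarity, $R_r$ has the law of $R$. The other term lies in the range of $\Pi$. Variation of constants therefore gives
\begin{equation}\label{eq:voc}
\Pi^\perp D_r=\Pi^\perp\Big(e^{-r}D_0+\int_0^re^{s-r}R_s\,ds+\cM_r\Big),\qquad
\cM_r=\int_0^re^{s-r}H_s\circ d\Xi_s .
\end{equation}
It remains to bound $\cM_r$. This needs only entrywise control of $D_s$.

b) \emph{Entrywise synchronization.} The matrix $H_s$ vanishes outside $I_0\times J_0$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
\begin{equation}\label{eq:H}
H_{s,ij}^2\le2\kappa\min\{1,|D_{s,ij}|\}.
\end{equation}
In particular $\int_0^r1\{D_{s,ij}>0\}D_{s,ij}^{-1}\,d\langle D_{ij}\rangle_s<\infty$. So the local time of $D_{ij}$ at zero vanishes \cite[Ch.~IX, Lemma~3.3]{RY}. For $i\in I_0$ let $a_i(s)=\sum_{j\in J_0}|D_{s,ij}|$. Tanaka's formula gives
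\[
a_i(s)\le e^{-s}a_i(0)+\kappa d\int_0^se^{u-s}\max_{I_0\times J_0}|\Lambda_T(S_u)|\,du
+\sum_{j\in J_0}\int_0^se^{u-s}\operatorname{sgn}(D_{u,ij})H_{u,ij}\,d\Xi_{u,ij}.
\]
By \eqref{eq:H}, the last sum has quadratic variation at most $\kappa d$. Its maximum over $i$ therefore has mean at most $C\sqrt{\kappa d\log d}$. Using stationarity, Proposition~\ref{prop:R} and $\ell\ge1/d$, we obtain
\[
\E\max_{i\in I_0}a_i(s)\le2d^2e^{-s}+C\frac\kappa\delta\,d\sqrt{\ell\log d}.
\]
The same bound holds for the column sums.

c) \emph{The operator norm.} By \eqref{eq:H} and part b), the quantity $V$ of Lemma~\ref{lem:mart} for $\cM_r$ satisfies
\[
\E V\le C\kappa d^2e^{-r}+C\kappa^2\delta^{-1}d\sqrt{\ell\log d}.
\]
Fix $r$ so large that the terms containing $e^{-r}$, here and in \eqref{eq:voc}, are dominated by the others. Lemma~\ref{lem:mart}\,i) and Proposition~\ref{prop:R} give
\[
\E\|\Pi^\perp D_r\|\le C\frac\kappa\delta\sqrt d\,\big(\ell^{1/2}\log^{1/2}d+\ell^{1/4}\log^{3/4}d\big)\le C\varepsilon\sqrt d .
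\]

d) \emph{Return to $X$.} Take the conditional law of $\wt S_r$ given $S_r$ and the history. Evaluate it at $S$ and the history, and draw $\wt S$ from it with fresh randomness. Then $(S,\wt S)$ has the same joint law with the history as $(S_r,\wt S_r)$.

Let $\wt Z=\Pi^\perp Z+\Pi Z'$ with $Z'$ fresh and standard Gaussian. By Lemma~\ref{lem:gauss}\,ii), $\wt Z$ is standard Gaussian and independent of $(S,\cF_T)$, hence also of $(\wt S,\cF_T)$. So $\wt X=\wt S+\delta\wt Z$ is a copy of $X$ independent of $\cF_T$. Finally $\Pi^\perp(X-\wt X)=\Pi^\perp(S-\wt S)$, which proves \eqref{eq:step2}.

\subsection{Step 3: Gaussian Answers}

Let $\cH_t=\sigma(\omega,\beta_s,Y_s:s\le t)$. We construct $\cH_t$-measurable matrices $\Gamma_t$, with law $\cN(0,\Delta_t)$ given $\cH_{t-1}$, such that
\begin{equation}\label{eq:step3}
\E\Big\|\sum_{t\text{ right}}(Y_t-\Gamma_t)\Big\|+\E\Big\|\sum_{t\text{ left}}(Y_t-\Gamma_t)\Big\|\le C\varepsilon\sqrt d .
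\end{equation}

a) \emph{The score of an answer.} The bridges $\beta_t,\dots,\beta_T$ are independent of $(S,Y_t,\cH_{t-1})$. So $Y_t$ has the same conditional law given $\cH_{t-1}$ as given $\cF_{t-1}$. On the range of $\Delta_t$, this law has density proportional to
\[
x\mapsto\E\big[\exp\big(-\|x-\Delta_tS\|_F^2/2\delta^2\big)\mid\cF_{t-1}\big].
\]
By Bayes' formula, the gradient of the logarithm of this density at $x=Y_t$ is
\[
-\delta^{-2}\E[Y_t-\Delta_tS\mid\cF_t]=-\Delta_t\E[\Lambda_t\mid\cF_t].
\]
Let $\varphi_t$ be the density of the same law relative to $\cN(0,\Delta_t)$, and put $\Psi_t=\nabla\log\varphi_t(Y_t)$. Since $Y_t=\Delta_t(S+\delta^2\Lambda_t)$, identity \eqref{eq:stein} yields
\begin{equation}\label{eq:score}
\Psi_t=Y_t-\Delta_t\E[\Lambda_t\mid\cF_t]=\Delta_t\E[S-(1-\delta^2)\Lambda_t\mid\cF_t]=\E[\Delta_tR\mid\cF_t].
\end{equation}

b) \emph{The construction.} For $a\in[0,1]$, let $\cG_{t,a}$ be generated by $\cH_{t-1}$ and the path $(uY_t+\Delta_t\beta_t(u))_{u\le a}$. Define
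\begin{equation}\label{eq:Gamma}
\Gamma_t=Y_t-\int_0^1\E[\Psi_t\mid\cG_{t,a}]\,da .
\end{equation}
By Lemma~\ref{lem:fol}, applied conditionally on $\cH_{t-1}$, the matrix $\Gamma_t$ has law $\cN(0,\Delta_t)$. Its definition involves only the first $t$ steps of the algorithm. Later queries may therefore depend on it.

c) \emph{The accumulated error.} We have $\cG_{t,a}\subset\cH_t\subset\cG_{t+1,a}$ and $\cH_t\subset\cF_t$. Let $x_t=\Delta_tR$ at right steps and $x_t=0$ at left steps. Put $y_{t,a}=\E[x_t\mid\cG_{t,a}]$. The side of step $t$ is $\cH_{t-1}$-measurable, so \eqref{eq:score} and \eqref{eq:Gamma} give
\[
\sum_{t\text{ right}}(Y_t-\Gamma_t)=\int_0^1\sum_ty_{t,a}\,da .
\]
By \eqref{eq:Delta}, $x_t=x_tv_tv_t^*$ and $y_{t,a}=y_{t,a}v_tv_t^*$. Hence $x_sx_t^*=y_{s,a}y_{t,a}^*=0$ for $s\ne t$. For fixed $a$, Lemma~\ref{lem:ncs} therefore reads
\[
\Big\|\sum_ty_{t,a}\Big\|_{(p)}\le Cp\Big\|\sum_tx_t\Big\|_{(p)}=Cp\,\|\Pi^{\rm R}R\|_{(p)} .
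\]
Take $p=\log d$, so that $d^{1/p}=e$. By \eqref{eq:tri}, $T\le d$ and Proposition~\ref{prop:R},
\[
\E\Big\|\sum_ty_{t,a}\Big\|\le C\log^2d\;(\E\|R\|^p)^{1/p}\le C\frac\kappa\delta\sqrt d\,(\ell\log^5d)^{1/2}\le C\varepsilon\sqrt d .
\]
Integrate over $a$. The left steps are handled by transposition. This proves \eqref{eq:step3}.

\subsection{Step 4: General Ensembles}

Return to the setting of Theorem~\ref{thm1}. \emph{Stop} the given algorithm just before the first query that would make the leverage exceed $\ell$, and let it ask zero queries from then on.

Let $X^\circ$ have the regular law of Proposition~\ref{prop:smooth} and be independent of $\omega$. Run the following auxiliary algorithm on $X^\circ$. At step $t$ it asks the query that the stopped algorithm would ask after the history
\[
(\omega,\Gamma_1/\sqrt n,\dots,\Gamma_{t-1}/\sqrt n).
\]
It then receives $Y_t$ and forms $\Gamma_t$ by \eqref{eq:Gamma}. Steps 1--3 apply to this algorithm, with $\varepsilon\le CK^{10}(\ell\log^5d)^{1/4}$.

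Given $\cH_{t-1}$, the matrix $\Gamma_t$ has law $\cN(0,\Delta_t)$. By Lemma~\ref{lem:gauss}\,i), $(\omega,\Gamma_1/\sqrt n,\dots,\Gamma_T/\sqrt n)$ has exactly the law of the history of the stopped algorithm in the Gaussian model. Take a fresh standard Gaussian $Z''$ and set
\[
G=n^{-1/2}\Big(\sum_t\Gamma_t+\Pi^\perp Z''\Big).
\]
By Lemma~\ref{lem:gauss}\,iii), $G$ has i.i.d.\ $\cN(0,1/n)$ entries, is independent of $\omega$, and produces this history. The copy $\wt X^\circ$ from Step 2 is independent of $(\omega,G)$.

Now draw a fresh $W$ with the law in Proposition~\ref{prop:smooth}. That proposition provides a conditional law of $X$ given $(X^\circ,W)$. With fresh randomness, draw $X$ from this law at $(X^\circ,W)$, and draw $\wt X$ from it at $(\wt X^\circ,W)$. The two matrices thus share the same $W$. Put $A=X/\sqrt n$ and $\wt A=\wt X/\sqrt n$. Both have the required law, $A$ is independent of $\omega$, and $\wt A$ is independent of $(\omega,G)$.

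Write $\Theta=X-X^\circ-W$ and $\wt\Theta=\wt X-\wt X^\circ-W$. On the event that the run of the original algorithm on $G$ has $\lev\le\ell$, this run coincides with the stopped one. On that event,
\begin{equation}\label{eq:final}
\sqrt n\,E=\sum_t(Y_t-\Gamma_t)+\Pi^\perp(X^\circ-\wt X^\circ)+\Theta-\Pi^\perp\wt\Theta+\Pi W .
\end{equation}
The first two terms are bounded by \eqref{eq:step3} and \eqref{eq:step2}. The next two are bounded by Proposition~\ref{prop:smooth}, together with $(\log d)/d\le\ell\log d$.

For the last term, Lemma~\ref{lem:norm} gives $\E\|\Pi W\|\le2\E\|W\|\le C\sqrt d\,\theta_4(K)$. Alternatively, $W$ is independent of $\Pi$, and $\Pi$ has rank at most $Td$, so
\[
\E\|\Pi W\|_F^2\le Td\max_{i,j}\E W_{ij}^2\le4Td\,\theta_2(K)^2 .
\]
Since $\theta_2\le\min\{\theta_4,\sqrt T\theta_2\}$, part b) follows.

For part a), let $\Pi$ and $\Delta_t$ refer to the unstopped run on $G$. Then $A-E=\Pi G+\Pi^\perp\wt A$, so $\Delta_t(A-E)=\Delta_tG$ for all $t$. By induction on $t$, the two runs ask the same queries and receive the same answers.

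For part c), choose $\ell_n$ with $\ell_n\log^5d\to0$ and $\mathbb P(\lev\le\ell_n)\to1$. Then let $K\to\infty$ slowly enough that $K^{10}(\ell_n\log^5d)^{1/4}\to0$. \hfill$\square$

\section{Conclusion}

The conditioning identity is exact only for Gaussian entries, but it is universal in operator norm. Independent ensembles satisfy it for arbitrary measurable algorithms with delocalized query spaces, up to an almost linear number of steps. Gaussian conditioning arguments that are stable under small perturbations of the matrix thereby become available for these ensembles, as Theorem~\ref{thm3}b illustrates. We have not determined whether the factor $\log^5n$ can be removed, or whether the rate $\ell^{1/4}$ of Proposition~\ref{prop:lower} is attained for sign matrices.

\begin{thebibliography}{99}
\bibitem{DMM} D. L. Donoho, A. Maleki and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol. 106, 2009.
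\bibitem{BM} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Bol} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol. 325, 2014.
\bibitem{RV} C. Rush and R. Venkataramanan, ``Finite sample analysis of approximate message passing algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{LW} G. Li and Y. Wei, ``A non-asymptotic framework for approximate message passing in spiked models,'' arXiv:2208.03313.
\bibitem{DS} J. Ding and N. Sun, ``Capacity lower bound for the Ising perceptron,'' in \emph{Proc. STOC}, 2019.
\bibitem{Cel} M. Celentano, ``Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy,'' \emph{Ann. Probab.}, vol. 52, 2024.
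\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari, ``Universality in polytope phase transitions and message passing algorithms,'' \emph{Ann. Appl. Probab.}, vol. 25, 2015.
\bibitem{CL} W.-K. Chen and W.-K. Lam, ``Universality of approximate message passing algorithms,'' \emph{Electron. J. Probab.}, vol. 26, 2021.
\bibitem{WZF} T. Wang, X. Zhong and Z. Fan, ``Universality of approximate message passing algorithms and tensor networks,'' \emph{Ann. Appl. Probab.}, vol. 34, 2024.
\bibitem{Han} Q. Han, ``Entrywise dynamics and universality of general first order methods,'' arXiv:2406.19061.
\bibitem{LWF} M. Lovig, T. Wang and Z. Fan, ``On universality of non-separable approximate message passing algorithms,'' arXiv:2506.23010.
\bibitem{NK} D. Q. Nguyen and T. Kim, ``On the stability of approximate message passing with independent measurement ensembles,'' arXiv:2305.08754.
\bibitem{DK} R. Dwivedi and T. Kim, ``Universality of approximate message passing under a fourth-moment tail condition,'' arXiv:2610.28971.
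\bibitem{FM} M. Fathi and D. Mikulincer, ``Stability estimates for invariant measures of diffusion processes, with applications to stability of moment measures and Stein kernels,'' \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, vol. 23, 2022.
\bibitem{Fol} H. F\"ollmer, ``An entropy approach to the time reversal of diffusion processes,'' in \emph{Stochastic Differential Systems}, Springer, 1985.
\bibitem{Leh} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, 2013.
\bibitem{NPS} I. Nourdin, G. Peccati and Y. Swan, ``Entropy and the fourth moment phenomenon,'' \emph{J. Funct. Anal.}, vol. 266, 2014.
\bibitem{Ree} G. Reeves, ``Dimension-free bounds for generalized first-order methods via Gaussian coupling,'' arXiv:2508.10782.
\bibitem{AH} M. Arnese and K. Hu, ``Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics,'' arXiv:2604.05234.
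\bibitem{KP} S. Kwapie\'n and A. Pe\l czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol. 34, 1970.
\bibitem{Tro} J. A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol. 16, 2011.
\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{JX} M. Junge and Q. Xu, ``On the best constants in some non-commutative martingale inequalities,'' \emph{Bull. London Math. Soc.}, vol. 37, 2005.
\bibitem{Lat} R. Lata\l a, ``Some estimates of norms of random matrices,'' \emph{Proc. Amer. Math. Soc.}, vol. 133, 2005.
\bibitem{BaH} A. S. Bandeira and R. van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, vol. 44, 2016.
\bibitem{BGMZ} J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt, ``Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence,'' \emph{Bernoulli}, vol. 24, 2018.
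\bibitem{OV} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, 2000.
\bibitem{BrH} T. Brailovskaya and R. van Handel, ``Universality and sharp matrix concentration inequalities,'' \emph{Geom. Funct. Anal.}, vol. 34, 2024.
\bibitem{And} G. W. Anderson, ``Convergence of the largest singular value of a polynomial in independent Wigner matrices,'' \emph{Ann. Probab.}, vol. 41, 2013.
\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

Let $\delta=1/K$. Outside $I_0\times J_0$, take $X^\circ_{ij}=X_{ij}$ and $W_{ij}=0$. The other entries are treated independently, and we drop their indices.

a) \emph{The coupling.} Write $X=(1-\chi)U+\chi L$ with $\chi,U,L$ independent. Here $\chi$ is Bernoulli with mean $\mathbb P(|X|>K)\le1/(4K^2)$, while $U$ and $L$ have the laws of $X$ given $|X|\le K$ and given $|X|>K$. Put $W=\chi L-\E[\chi L]$. Then $\|W\|_{L^2}\le\theta_2(K)$, $\|W\|_{L^4}\le2\theta_4(K)$, and
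\[
X-W=(U-\E U)-(\chi U-\E[\chi U]),\qquad \|\chi U\|_{L^2}\le1/K .
\]
Let $U'$ equal $U-\E U$ with probability $1-K^{-4}$, and a fresh uniform variable on $[-2K,2K]$ otherwise. It is centered, and $\|U'-(U-\E U)\|_{L^2}\le4/K$. By the triangle inequality,
\[
\big|\|U'\|_{L^2}-1\big|\le\theta_2(K)+5/K\le1/2 .
\]
Set $V=\sqrt{1-2\delta^2}\,U'/\|U'\|_{L^2}$, $S=V+\delta Z'$ and $X^\circ=S+\delta Z$, with fresh standard Gaussians $Z,Z'$. Then $X^\circ$ is independent of $W$, and $S$ has variance $1-\delta^2$. The variable $X-W-V$ is centered, is bounded by $CK$, and has $L^2$ norm at most $C(\theta_2(K)+1/K)$. Apply Lemma~\ref{lem:norm} to the matrix of these variables and to the matrix $\delta(Z+Z')$. This gives the stated norm bound.

b) \emph{Regularity.} The variable $V$ is supported in $[-b,b]$ for some $b\in[K,4K]$, and its law has a uniform component on this interval of weight $K^{-4}$. Let $p$ be the density of $S$ and $\bar\Phi$ the standard Gaussian tail function. Direct integration gives
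\[
\tau=\delta^2+h/p,\qquad h(x)=\E\big[V\,\bar\Phi((x-V)/\delta)\big].
\]
By reflection it suffices to consider $x\ge0$. There $|h(x)|\le b\,\bar\Phi((x-b)/\delta)$, and
\[
p(x)\ge\frac{K^{-4}}{2b}\Big(\bar\Phi\Big(\frac{x-b}\delta\Big)-\bar\Phi\Big(\frac{x+b}\delta\Big)\Big)\ge\frac{K^{-4}}{4b}\,\bar\Phi\Big(\frac{x-b}\delta\Big).
\]
The last step uses $\bar\Phi(y+a)\le e^{-a^2/2}\bar\Phi(y)$ for $y,a\ge0$. Hence $|h|/p\le CK^6$.

Next, $|h'|\le bp$ and $|p'|\le\delta^{-2}(x+b)p$, so
\[
|\tau'(x)|\le b+\delta^{-2}(x+b)|h(x)|/p(x).
\]
For $x\le2b$ this is at most $CK^9$. For $x\ge2b$, Mills' inequality gives $|h|/p\le b\delta^2/(x-b)$, so $|\tau'|\le4b$. This proves the proposition.

For a general centered $V$ bounded by $b$, the estimates for $x\ge2b$ are unchanged. On $[0,2b]$ the density $p$ is bounded below in terms of $b$ and $\delta$. Taking $2\delta^2=\epsilon^2$ justifies the example given after the definition of regular matrices. \hfill$\square$

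\section{Proof of Proposition~\ref{prop:R}}\label{app:R}

Condition on $S$ and the seed. By Lemma~\ref{lem:gauss}, $\delta R=\sum_tF\circ\Delta_tZ$ is a martingale with conditionally Gaussian increments. At a right step, write $P=P^\perp_{M_{t-1}}$. The increment has the conditional law of
\[
J_t=\diag(Pg)\,F\diag(v_t),\qquad g\sim\cN(0,I_n).
\]
The entries of $F$ are bounded by $\kappa$ and vanish outside $I_0\times J_0$. Since $P\preceq I$, the Schur product theorem gives
\[
\E_gJ_tJ_t^*=P\circ\big(F\diag(v_t)^2F^*\big)\preceq I\circ\big(F\diag(v_t)^2F^*\big)\preceq\kappa^2I .
\]
On the other side,
\[
\E_gJ_t^*J_t=\diag(v_t)F^*(I\circ P)F\diag(v_t)\preceq\|F\|^2\diag\big(v_{t,j}^21\{j\in J_0\}\big).
\]
For $j\in J_0$ we have $\sum_tv_{t,j}^2=(P_Q)_{jj}\le\ell$. The left steps are symmetric. Therefore Lemma~\ref{lem:mart}\,ii) applies to $\delta R$ with
\[
v=\kappa^2T+\ell\|F\|^2\le\ell\big(\kappa^2d+\|F\|^2\big).
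\]
The entries of $F$ are independent and centered, so $(\E\|F\|^p)^{1/p}\le C\kappa\sqrt d$ by Lemma~\ref{lem:norm}. Averaging over $S$ proves the first bound.

For $(i,j)\in I_0\times J_0$, the entry $(\Pi Z)_{ij}$ is a scalar martingale with conditionally Gaussian increments. Their variances sum to $\langle e_ie_j^*,\Pi(e_ie_j^*)\rangle\le(P_M)_{ii}+(P_Q)_{jj}\le2\ell$. So $\E e^{s(\Pi Z)_{ij}}\le e^{s^2\ell}$ for all real $s$. The second bound is the usual estimate for the maximum of at most $d^2$ sub-Gaussian variables. \hfill$\square$

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $X=\sqrt nA$ and $\wt X=\sqrt n\wt A$. Let $V\in\R^{N\times T}$ contain the normalized queries, whose nonzero entries equal $\sqrt\ell$. By \eqref{eq:main},
\[
A-\wt A=(G-\wt A)VV^*+E .
\]
The entries of $Y=(\sqrt nG-\wt X)V$ are independent, have second moment $2$ and bounded fourth moment, and satisfy $\E|Y_{it}|\ge\sqrt{2/\pi}>3/4$. So, with probability tending to one, $\sum|Y_{it}|\ge3nT/4$ and $\|Y\|_F^2\le4nT$. Work on this event.

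If $\|E\|>1/4$, both claims hold. Otherwise the absolute entries of $\sqrt nEV$ sum to at most $nT\|E\|\le nT/4$. The entries of $X-\wt X$ lie in $\{0,\pm2\}$, so
\[
\frac{nT}2\le\sum_{i,t}\big|((X-\wt X)V)_{it}\big|\le\frac{\sqrt\ell}2\|X-\wt X\|_F^2 .
\]
Hence $\|A-\wt A\|_F\ge\sqrt T\ell^{-1/4}$, and
\[
\|E\|_F\ge\sqrt T(\ell^{-1/4}-2)\ge\tfrac12\sqrt T\ell^{-1/4}\ge2 .
\]
Finally, $\|E\|\ge\|E\|_F/\sqrt N\ge\ell^{1/4}/2$. \hfill$\square$

\section{Well-known Lemmas}\label{app:known}

\begin{lemma}[F\"ollmer's drift \cite{Fol,Leh}]\label{lem:fol}
Let $Y$ have a smooth positive density $\varphi$ relative to the standard Gaussian law on a Euclidean space, with $\E\|\nabla\log\varphi(Y)\|^2<\infty$. Let $\beta$ be an independent standard Brownian bridge in that space, and let $\cG_a=\sigma(uY+\beta(u):u\le a)$. Then $Y-\int_0^1\E[\nabla\log\varphi(Y)\mid\cG_a]\,da$ is standard Gaussian.
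\end{lemma}

For a random matrix $H$, put $\|H\|_{(p)}=(\E\operatorname{tr}(HH^*)^{p/2})^{1/p}$. The next inequality is due to Pisier and Xu, and the order of its constant to Randrianantoanina. Rectangular matrices are covered by padding with zeros.

\begin{lemma}[Noncommutative Stein inequality {\cite[Theorems 3 and 6]{JX}}]\label{lem:ncs}
Let $(\cG_t)$ be a filtration, let $(x_t)$ be a finite sequence of random matrices, not necessarily adapted, and let $y_t=\E[x_t\mid\cG_t]$. For $p\ge2$,
\[
\Big\|\Big(\sum_ty_ty_t^*\Big)^{1/2}\Big\|_{(p)}\le Cp\,\Big\|\Big(\sum_tx_tx_t^*\Big)^{1/2}\Big\|_{(p)} .
\]
\end{lemma}

\begin{lemma}[Norm bounds \cite{Lat,BaH}]\label{lem:norm}
Let $H\in\R^{n\times N}$ have independent centered entries. Then $\E\|H\|\le C\sqrt d\max\|H_{ij}\|_{L^4}$. If $|H_{ij}|\le b$, then also $\E\|H\|\le C(\sqrt d\max\|H_{ij}\|_{L^2}+b\sqrt{\log d})$, and $(\E\|H\|^p)^{1/p}\le Cb\sqrt d$ for $1\le p\le d$.
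\end{lemma}

\begin{lemma}[Transport inequality \cite{BGMZ,OV}]\label{lem:T2}
Let $\mu$ be a product of laws on $\R$, each of which is standard Gaussian or the convolution of $\cN(0,\epsilon^2)$ with a law on $[-b,b]$. Then $W_2(\nu,\mu)^2\le C(b,\epsilon)D(\nu\|\mu)$ for all $\nu$. Here $W_2$ is the quadratic Wasserstein distance and $D$ is relative entropy.
\end{lemma}

\begin{lemma}[Universality of the spectrum \cite{BrH}]\label{lem:univ}
Let $H=H_0+\sum_iH_i$ be a self-adjoint $k\times k$ matrix. Suppose that $H_0$ is deterministic and the $H_i$ are independent, centered and self-adjoint, with $\|H_i\|\le b$. Put $\sigma^2=\|\sum_i\E H_i^2\|$ and $\sigma_*^2=\sup_{\|u\|=\|v\|=1}\E|\langle u,(H-H_0)v\rangle|^2$. If $H'$ is Gaussian with the same mean and covariance, then under any coupling
\[
\E\,d_H(\spec H,\spec H')\le C\big(\sigma_*\log^{1/2}k+b^{1/3}\sigma^{2/3}\log^{2/3}k+b\log k\big).
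\]
\end{lemma}

\section{Proof of Theorem~\ref{thm2}}\label{app:thm2}

Stop the algorithm as in Step 4, and apply Steps 1--3 to the stopped algorithm on $X=\sqrt nA$. The event $\{\lev\le\ell\}$ is determined by the stopped history, and on it the stopped and full histories agree.

a) On $\{\lev\le\ell\}$ take $\wt A=\wt X/\sqrt n$ from Step 2. On the complement take a fresh copy of $A$. Then $\wt A$ is a copy of $A$ independent of the full history. Since $A-B-\Pi^\perp\wt A=\Pi^\perp(A-\wt A)$, the bound follows from \eqref{eq:step2}.

b) Let $g_1',\dots,g_T'$ be fresh standard Gaussian vectors in $\R^n$. If $v_t\neq0$, put $g_t=\Gamma_tv_t+P_{M_{t-1}}g_t'$. Otherwise put $g_t=g_t'$. Given $\cH_{t-1}$ and $g'_1,\dots,g'_{t-1}$, the vector $g_t$ is standard Gaussian. So the $g_t$ are i.i.d.\ and independent of $\omega$.

Conditionally on $\cF_T$, the sum $\sum_tP_{M_{t-1}}g_t'v_t^*$ satisfies Lemma~\ref{lem:mart} with $V\le T$. Together with \eqref{eq:step3} and $T\le\ell d$, this gives
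\begin{equation}\label{eq:iid}
\E\Big\|\Pi^{\rm R}X-\sum_tg_tv_t^*\Big\|\le C\varepsilon\sqrt d+\sqrt{2T\log d}\le C\varepsilon\sqrt n .
\end{equation}
For $q$ as in the statement, let $\alpha_t=v_t^*q/\sqrt n$, so that $\|\alpha\|=\|q\|/\sqrt n\le1$. The vector $(\Pi^{\rm R}A)q$ differs from $\sum_t\alpha_tg_t$ by at most the norm in \eqref{eq:iid}. By the Lipschitz property, replacing one by the other changes the expected supremum by at most $C\varepsilon$. Symmetrization and the contraction principle give
\[
\E\sup_{\|\alpha\|\le1}\Big|\frac1n\sum_{i=1}^n\Big(\phi_i\Big(\sum_t\alpha_tg_{t,i}\Big)-\E_\zeta\phi_i(\|\alpha\|\zeta)\Big)\Big|\le4\sqrt{T/n}\le C\varepsilon .
\]
The left queries are treated in the same way. \hfill$\square$

\section{Proof of Theorem~\ref{thm3}}\label{app:thm3}

\subsection{Comparison with the Gaussian Run}

Theorem~\ref{thm1} provides $G$ and a copy $\wt A_0$ of $A$ independent of $(\omega,G)$. Mark the quantities of the run on $G$ with the subscript $0$. The matrix $A'=B_0+P_{M_0}^\perp\wt A_0P_{Q_0}^\perp$ has the same history as $G$, and $\|A-A'\|=o_P(1)$. The norms of $A$, $A'$ and $\wt A_0$ are bounded in probability by Lemma~\ref{lem:norm}.

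Use $\|Aq-A'q_0\|\le\|A\|\|q-q_0\|+\|A-A'\|\|q_0\|$ and the Lipschitz property. By induction over the $T$ steps, the queries, answers and outputs of the runs on $A$ and on $A'$ differ by $o_P(\sqrt n)$. The Gram matrices are well conditioned, $AP_Q=(AQ)(Q^*Q)^{-1}Q^*$, and $P_MA$ has a similar expression. Hence
\begin{equation}\label{eq:close}
\|P_Q-P_{Q_0}\|+\|P_M-P_{M_0}\|+\|B-B_0\|=o_P(1),\qquad \|z-z_0\|_1=o_P(n).
\end{equation}

\subsection{Proof of Part a)}

The rounded output contains only $o(n)$ bits of information beyond the Gaussian run. We show that $\wt A_0$ can be made independent of these bits at a vanishing cost.

Let $\nu=\lfloor z/\eta_n+s\rfloor-\lfloor z_0/\eta_n+s\rfloor\in\mathbb Z^k$. Averaging over $s$ gives $\E_s\|\nu\|_1=\|z-z_0\|_1/\eta_n$. If $\eta_n\to0$ slowly enough, there are $\alpha_n\to0$ with $\mathbb P(\|\nu\|_1\le\alpha_nn)\to1$. Let $J=\nu$ on this event, and let $J=\star$ otherwise. Since $k=O(n)$, the variable $J$ takes $e^{o(n)}$ values. Put $\cG=\sigma(\omega,s,G)$.

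Fix $K$. Using Proposition~\ref{prop:smooth} and fresh randomness, couple $\sqrt n\wt A_0$ with a regular matrix $X^\circ$. By that proposition and Lemma~\ref{lem:norm},
\begin{equation}\label{eq:cost}
\E\|\wt A_0-X^\circ/\sqrt n\|\le C\big(\theta_4(K)+1/K\big)+o(1).
\end{equation}
The matrix $X^\circ$ is independent of $\cG$. So the mean relative entropy of its law given $(\cG,J)$, with respect to its unconditional law, equals the mutual information $I(X^\circ;J\mid\cG)=o(n)$. Apply Lemma~\ref{lem:T2} conditionally, with a measurable choice of optimal couplings. We obtain a copy $X^{\circ\circ}$ of $X^\circ$, independent of $(\cG,J)$, with $\E\|X^\circ-X^{\circ\circ}\|_F^2=o(n)$.

Reverse the coupling in \eqref{eq:cost}, with fresh randomness, to pass from $X^{\circ\circ}$ to a copy $\wt A$ of $A$. Letting $K\to\infty$ slowly, we get $\wt A$ independent of $(\cG,J)$ with $\E\|\wt A-\wt A_0\|\to0$.

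On $\{J=\star\}$, replace $\wt A$ by a fresh copy. On the complement, $\hat z$ is determined by $(\cG,J)$. So the resulting $\wt A$ is independent of $\cG'=\sigma(\cG,J,\hat z)$, and $\|\wt A-\wt A_0\|=o_P(1)$. Together with \eqref{eq:close}, this proves part a).

\subsection{Proof of Part b)}

We have $d_H(\spec H,\spec H')\le\|H-H'\|$ for self-adjoint matrices, and polynomials are Lipschitz on norm-bounded sets. At a cost $o_P(1)$ we may therefore make three replacements: $D_j$ by $D_j(\omega,\hat z)$, $A$ by $B_0+P_{M_0}^\perp\wt AP_{Q_0}^\perp$, and $A_G$ by $B_0+P_{M_0}^\perp G'P_{Q_0}^\perp$.

Condition on $\cG'$ and on the event $\|G\|\le C$, whose probability tends to one. It remains to compare the spectra of a fixed self-adjoint polynomial $\mathsf q$ in bounded deterministic matrices and one random matrix. The random matrix is the dilation of $\wt A$ in one case and of $G'$ in the other. Truncate the entries of $\sqrt n\wt A$ at level $K$ and standardize them. By Lemma~\ref{lem:norm}, the expected norm of the change in $\wt A$ tends to zero as $K\to\infty$, uniformly in $n$. So we may assume that these entries are bounded.

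By linearization \cite{And}, $\mathsf q=\mathsf a-\mathsf u^*\mathsf v^{-1}\mathsf u$. Here $\mathsf a,\mathsf u,\mathsf v$ are block matrices with a fixed number of blocks, each affine in the variables. Moreover $\mathsf a,\mathsf v$ are self-adjoint and $\mathsf v^{-1}$ is polynomial in the variables. For real $\lambda$, put
\[
\cL_\lambda=\begin{pmatrix}\mathsf a-\lambda&\mathsf u^*\\ \mathsf u&\mathsf v\end{pmatrix}
=\begin{pmatrix}I&\mathsf u^*\mathsf v^{-1}\\0&I\end{pmatrix}
\begin{pmatrix}\mathsf q-\lambda&0\\0&\mathsf v\end{pmatrix}
\begin{pmatrix}I&0\\ \mathsf v^{-1}\mathsf u&I\end{pmatrix}.
\]
On norm-bounded sets, this factorization shows that $\operatorname{dist}(0,\spec\cL_\lambda)$ and $\min\{1,\operatorname{dist}(\lambda,\spec\mathsf q)\}$ agree up to constant factors.

Lemma~\ref{lem:univ} applies to $\cL_\lambda$ with $b,\sigma_*=O(n^{-1/2})$ and $\sigma=O(1)$. So, for each fixed $\lambda$, the two values of $\operatorname{dist}(0,\spec\cL_\lambda)$ differ by $o_P(1)$. Apply this at the points of a finite grid of small mesh $\eta$ that covers both spectra. Every point of either spectrum of $\mathsf q$ then lies within $O(\eta)+o_P(1)$ of the other. Letting $\eta\to0$ completes the proof. \hfill$\square$

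\end{document}
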